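# The Degree Threshold of Uniform Progressive Edge Growth for Girth-Six Binary Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary matrices whose Tanner graph has no 4-cycle are attractive for compressed sensing, and their standard recovery guarantees grow with the column degree $d$. They are commonly built by progressive edge growth (PEG), which has been proposed as a way to approach the largest possible degree. We determine how far PEG gets when every entry is chosen uniformly among the rows that create no 4-cycle. For $M$ rows and $M^{\gamma}\le d\le M^{1/2-\gamma}$, with $\gamma>0$ fixed, it completes $(1+o(1))(M^2/d^3)\ln(M/d)$ columns with high probability and then gets stuck. Within this range, its degree threshold for $CM$ columns, $C\ge1$, is therefore $(2M\ln M/3C)^{1/3}$, while algebraic matrices reach $\sqrt{M/C}$. The proof follows the random greedy independent set algorithm to its last step on any nearly regular graph of polynomial degree whose codegrees and nontrivial eigenvalues are polynomially smaller than the degree. The preferences of standard PEG for distant and for little-used rows are not covered.

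**Index Terms**

binary matrix, compressed sensing, girth, progressive edge growth, random greedy algorithm, sharp threshold.

## I. Introduction

Compressed sensing recovers a $k$-sparse vector $x\in\mathbb R^N$ from $M<N$ measurements $y=Ax$ [1]. Suppose that $A$ is binary, that each column has $d$ ones, and that any two columns share at most one row. Then the Tanner graph has girth at least six and the coherence is at most $1/d$. Both $\ell_1$-minimization and orthogonal matching pursuit succeed whenever $k<(d+1)/2$ [2]. Other guarantees based on girth appear in [3]–[5].

Lu, Li, Kpalma and Ronsin [6] propose the matrices of largest degree $d_{\max}$ in this class as near-optimal sensing matrices. They use the PEG algorithm of Hu, Eleftheriou and Arnold [7] to approximate $d_{\max}$, and leave the search for this degree open in both theory and practice. Counting and algebra give $d_{\max}\sim M/\sqrt N$ when $M\le N=o(M^2)$. The harder question is which degree a greedy construction actually reaches.

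The argument of [7] guarantees progress while the rows blocked by a partial column are too few to cover all rows. With balanced rows this gives about $M^2/d^3$ columns, a scale that also appears in the work of Acan and Kahn on nearly disjoint sets [8]. In the other direction, we know of no bound for a column-by-column greedy rule beyond the counting bound of about $M^2/d^2$.

This paper finds the threshold, including its constant, for PEG with uniform choices and $M^\gamma\le d\le M^{1/2-\gamma}$. The number of completed columns is asymptotically

$$N^*(d)=\frac{M^2}{d^3}\ln\frac Md. \tag{1}$$

The closest analysed process is the $C_4$-free process, which adds uniformly random edges to a graph. Its final size is known up to a constant factor [9], [10]. Among processes of that kind, the triangle-free process is known to have an exact constant [11], [12]. The upper bound in [10] follows the process for a small part of its life and then rules out a much larger final size. That approach is unavailable here. Our degree is fixed in advance, so every column must be controlled until the first one fails.

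Each column is an initial segment of a random greedy independent set in a graph on the rows. The size of such sets is known for graphs of bounded degree and large girth, or more generally with a tree-like local limit [13]–[15]. For growing degrees, Bennett and Bohman [16] prove a lower bound under codegree conditions. Campos, Jenssen, Michelen and Sahasrabudhe [17] obtain independent sets of size $(1-o(1))(M/D)\ln D$ in graphs of degree $D$ and small codegrees, by a different random procedure. We need the size of the greedy set from both sides, and its one- and two-vertex marginals with polynomial accuracy. To obtain these we combine the differential equation method [18] with the local query procedure of [19], [20] and the tree recursions of [13]–[15].

Section II defines the process. Section III states the results, and Section IV compares them with known constructions. Section V concludes. The two main proofs are in the appendices.

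## II. Fundamentals of Edge Growth

*Definition 1 (Row graph):* The row graph of a binary matrix has the rows as vertices. Two rows are adjacent if some column has a one in both.

A new column creates no 4-cycle exactly when its support is independent in the row graph.

*Definition 2 (Random greedy independent set):* Starting from the empty set, repeatedly select a uniformly random vertex among those that are neither selected nor adjacent to a selected vertex. The final set is $I$. The set of the first $m$ selected vertices is $I_m$, with $I_m=I$ if $|I|<m$.

*Definition 3 (Uniform PEG):* Start with $M$ rows and no columns. Run Definition 2 on the current row graph. If $|I|\ge d$, append the column with support $I_d$ and repeat. Otherwise stop. The number of completed columns is $N(M,d)$.

Standard PEG [7] also avoids 4-cycles as long as it can. Among the admissible rows, it prefers those farthest from the current column and then those of least weight.

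The following benchmark is classical; see [5], [21].

*Lemma 1 (Largest degree):* Let $M\le N=o(M^2)$. The largest column degree of an $M\times N$ binary matrix without 4-cycles is $d_{\max}=(1+o(1))M/\sqrt N$.

*Proof:* Each pair of rows is used at most once, so $Nd(d-1)\le M(M-1)$. Conversely, take a prime $q\ge\sqrt N$ with $q\sim\sqrt N$. Use as rows the points on $\lfloor M/q\rfloor$ vertical lines of $\mathbb F_q^2$, padded with zero rows. Use as columns any $N$ nonvertical lines. ■

**Conventions.** We write $\ell=\ln M$, and $M$ is always sufficiently large. A probability is *negligible* if it is $M^{-\omega(1)}$. The letters $c,C$ denote positive constants that may depend on the fixed parameters. The norm $\|\cdot\|_b$ is the unnormalized $\ell_b$ norm or the induced operator norm. The all-ones matrix is $J$. Open and closed neighborhoods are $\Gamma(u)$ and $\Gamma[u]$.

We use two published estimates.

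- *Freedman's inequality* [22], [23]. A martingale with jumps at most $R$ and predictable quadratic variation at most $V$ ever deviates by $z$ with probability at most $2\exp(-z^2/(2V+2Rz/3))$. This holds in discrete and continuous time. For discrete-time symmetric $M\times M$ matrix martingales it holds in spectral norm, with an additional factor $M$.
- *Random principal submatrices* [24]. Let $E$ be symmetric of order $M$, with off-diagonal part $E_0$. Let $\tilde Y$ contain each index independently with probability $\rho$. For $q\ge2\ln M$,
$$\big(\mathbb E\|E[\tilde Y]\|_2^q\big)^{1/q}\le C\Big(q\max_{u,v}|E_{uv}|+\sqrt{\rho q}\,\max_u\|E_0e_u\|_2+\rho\|E_0\|_2\Big). \tag{2}$$

## III. The Threshold of Uniform Edge Growth

### A. One column

The first theorem concerns a fixed graph. Its only randomness is that of the greedy algorithm.

*Theorem 1 (Greedy independent sets):* Fix $0<\beta<1/2$, $0<\delta\le\beta/20$, $0<\kappa\le\delta/10$ and $b\ge100/\kappa$. Put $K=M^\delta$ and $\sigma=K^{-1/8}$. Let $G$ have $M$ vertices, adjacency matrix $B$ and average degree $D$, and put $\xi_u=\deg(u)/D-1$. Assume:

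- **(H1)** $M^\beta\le D\le M^{1-\beta}$, and any two vertices have at most $M^{-\beta}D$ common neighbors.
- **(H2)** $\|\xi\|_\infty\le M^{-\kappa}$ and $\|B/D-J/M\|_2\le M^{-\kappa}$.

Then the following hold.

(a) With probability at least $1-\sigma$, $\;|I|=(1\pm M^{-\kappa/2})(M/D)\ln D$.

(b) Except with negligible probability, $|I|\ge(1-o(1))(M/D)\ln(D/K)$.

(c) Let $m\ge K$. Either $\Pr(|I|\ge m)\le\sigma$, or there are $\Lambda\in[0,\ell]$ and a vector $e$ with $\|e\|_b\le M^{-c}\|\xi\|_b$ such that, for all $u\ne v$,

$$\Pr(u\in I_m)=\frac mM\,(1-\Lambda\xi_u+e_u\pm\sigma), \tag{3}$$

$$\Pr(u,v\in I_m)\le\frac{m^2}{M^2}\,(1+\sigma+3\ell\|\xi\|_b). \tag{4}$$

*Proof:* See Appendix A. ■

Two features of (3) allow the theorem to be applied repeatedly. The sign of $\Lambda$ makes heavy rows less likely to be selected. The error $\sigma$ is also much smaller than the irregularity $M^{-\kappa}$ that the theorem tolerates.

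Part (a) has other uses. The collinearity graph of a generalized quadrangle of order $(s,t)$, with $s,t>1$, is strongly regular. It has $(s+1)(st+1)$ vertices and degree $s(t+1)$, and its codegrees and nontrivial eigenvalues are at most $\max(s,t)+1$ in absolute value. Since $\sqrt s\le t\le s^2$ [25], Theorem 1 applies. Every such quadrangle therefore has a maximal partial ovoid of size $(1+o(1))s\ln(st)$. Schillewaert and Verstraete [26] obtained size at most $s\cdot\mathrm{polylog}\,s$ for a restricted class of quadrangles.

### B. The number of columns

*Theorem 2 (Sharp threshold):* Fix $\gamma\in(0,1/4)$ and $\varepsilon\in(0,1)$, and let $M^\gamma\le d\le M^{1/2-\gamma}$. With probability at least $1-M^{-c}$,

$$(1-\varepsilon)N^*(d)\le N(M,d)\le(1+\varepsilon)N^*(d),$$

and the first $\lfloor(1-\varepsilon)N^*(d)\rfloor$ columns have all row weights within a factor $1\pm M^{-c}$ of their mean.

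*Proof:* See Appendix B. ■

Thus the uniform rule produces nearly regular matrices without being told to balance the rows.

### C. The attainable degree

*Theorem 3 (Degree threshold):* Fix $\gamma\in(0,1/6)$ and $\varepsilon\in(0,1)$. Let $M\le N\le M^{2-4\gamma}$, and put

$$d^*=\Big(\frac{M^2\ln(MN)}{3N}\Big)^{1/3}.$$

If $M^\gamma\le d\le(1-\varepsilon)d^*$, uniform PEG completes an $M\times N$ matrix with probability at least $1-M^{-c}$. If $(1+\varepsilon)d^*\le d\le M^{1/2-\gamma}$, it does so with probability at most $M^{-c}$.

*Proof:* The function $N^*(d)$ is decreasing. Since $\ln(M/d^*)\sim\frac13\ln(MN)$, we have $N^*(\lambda d^*)\sim N/\lambda^3$ for each fixed $\lambda>0$. Apply Theorem 2 with a sufficiently small tolerance. ■

## IV. Comparison with Known Constructions

In the range of Theorem 3, Lemma 1 gives

$$\frac{d^*}{d_{\max}}\sim\Big(\frac N{M^2}\Big)^{1/6}\Big(\frac{\ln(MN)}3\Big)^{1/3},$$

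which is polynomially small. For $N=CM$, the coherence bound certifies sparsity of order $(M\ln M)^{1/3}$ at the greedy threshold and of order $\sqrt M$ for algebraic matrices. This compares guarantees. It does not show that greedy matrices recover fewer signals.

The experiments of [6] use $M=200$ and $N=400$, where PEG reaches degree $7$ and counting allows at most $10$. The equation $N^*(d)=400$ has the solution $d\approx6.95$. Our theorems are asymptotic and concern the uniform rule, so this agreement is only an observation.

## V. Conclusion

For $M^\gamma\le d\le M^{1/2-\gamma}$, uniform edge growth meets its first unavoidable 4-cycle after asymptotically $(M^2/d^3)\ln(M/d)$ columns. It gains a logarithm over the elementary guarantee and stays polynomially below the algebraic optimum. We have not proved the same threshold for PEG with its distance and least-weight preferences. That question, and the analogous one for larger girth, remain open here.

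## Appendix A
## Proof of Theorem 1

Put $\theta=M^{-\beta}$ and $\zeta=M^{-\kappa/2}$. Then $\theta\le K^{-20}$, $\zeta\ge K^{-1/20}$ and $M^{1/b}\le K^{0.001}$.

Let $\Pi$ denote the averaging matrix on the index set in use. By Riesz–Thorin interpolation, a matrix with spectral norm at most $M^{-c}$ and bounded absolute row sums has $b$-norm at most $M^{-c'}$.

### 1) A stability estimate

*Lemma 2:* Let $V_s$, $0\le s\le\ell$, be a decreasing family of nonempty finite sets. Let $P_s$ be matrices on $V_s$ with $\|P_s-\Pi\|_b\le\rho\le1/(4\ell)$. Suppose that $\varphi(0)=0$ and $d\varphi/ds=f-P_s\varphi$ on $V_s$, with $\|f\|_b\le\bar f$. Then $\|\varphi(s)\|_b\le4\ell\bar f$ on $V_s$.

*Proof:* Let $\mu(0)=0$, and let $-\mu'$ be the mean of $\varphi$ on $V_s$. Put $\psi=\varphi-\mu\mathbf 1$ and $\Phi=\sup_s\|\varphi(s)\|_b$. Since $\psi'=f-(P_s-\Pi)\varphi$, we have $\|\psi\|_b\le\Psi:=\ell(\bar f+\rho\Phi)$.

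Also $\mu'=-\mu-\operatorname{mean}\psi$. As the sets decrease, this gives $|\mu(s)|\le\Psi|V_s|^{-1/b}$. Hence $\Phi\le2\Psi\le2\ell\bar f+\Phi/2$. ■

### 2) The mean-field equation

For $t\in[0,1]$ put

$$a(t)=\frac1{1+Dt},\qquad h(t)=Da(t),\qquad s=\ln(1+Dt).$$

Thus $ds=h\,dt$ and $s\le\ell$. Define functions $a_u$ by

$$a_u'=-a_uh_u,\qquad h_u=\sum_{w\in\Gamma(u)}a_w,\qquad a_u(0)=1.$$

Let $p_u(t)=\int_0^ta_u$ and $p=\sum_up_u$.

Write $a_u=ae^{-\eta_u}$, $P=B/D$ and $\Xi=\|\xi\|_b\le M^{-0.99\kappa}$. Entrywise,

$$d\eta/ds=\xi-P\eta+O(\|\eta\|_\infty^2).$$

While $\|\eta\|_b\le10\ell\Xi$, Lemma 2 applies with $\bar f=2\Xi$ and gives $\|\eta\|_b\le8\ell\Xi$. By continuity this holds throughout. Therefore

$$a_u=(1+o(\zeta))a,\qquad h_u=(1+o(\zeta))h,\qquad p=(1+o(\zeta))Ms/D. \tag{5}$$

The vector $\eta-s\xi$ satisfies the same equation with $-sP\xi$ in place of $\xi$. Since $\Pi\xi=0$, we have $\|P\xi\|_b\le M^{-c}\Xi$. Lemma 2 now gives $\|\eta-s\xi\|_b\le M^{-c}\Xi$.

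Insert this in $p_u=D^{-1}\int_0^se^{-\eta_u}$ and divide by the average over $u$. The result is

$$p_u(t)=\frac{p(t)}M\Big(1-\frac s2\,\xi_u+e_u\Big),\qquad\|e\|_b\le M^{-c}\Xi. \tag{6}$$

### 3) The process until the degrees fall to $K$

Give the vertices independent uniform priorities in $[0,1]$. Let $Y_t$ be the set of vertices that, at time $t$, are neither selected nor adjacent to a selected vertex. Select a vertex of $Y_t$ when $t$ reaches its priority. This realizes Definition 2. Given the past, each vertex of $Y_t$ is selected at rate $1/(1-t)$.

Write $I(t)$ for the set selected by time $t$, and put $\deg_t(u)=|\Gamma(u)\cap Y_t|$. In this step $t\le t_1:=1/K$, so $h(t)\ge K/2$. For $u\in Y_t$ define

$$\varphi_u(t)=\int_0^t\Big(\frac{\deg_\tau(u)+1}{1-\tau}-h_u(\tau)\Big)d\tau,\qquad Z_u(t)=\frac{e^{\varphi_u(t)}}{a_u(t)}.$$

Put $Z_u(t)=0$ for $u\notin Y_t$. Then $Z_u$ is a martingale starting at 1.

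Let $\nu=\lceil2/\kappa\rceil+1$ and $P_t=B[Y_t]/h(t)$. Let $T$ be the first time in $[0,t_1]$ at which one of the following conditions fails, with $T=\infty$ if there is none.

- **(E1)** $|\varphi_u(t)|\le K^{-1/4}$ for all $u\in Y_t$.
- **(E2)** For all $t'\in[t,1]$, and for $U$ equal to the whole vertex set or to $\Gamma(v)$ with $v\in Y_t$,
$$\sum_{w\in U}a_w(t')Z_w(t)=(1\pm K^{-1/3})\sum_{w\in U}a_w(t').$$
- **(E3)** $|\Gamma(u)\cap\Gamma(v)\cap Y_t|\le\ell^3h(t)/K$ for all $u\ne v$.
- **(E4)** $\operatorname{tr}P_t^{2\nu}\le1+\sqrt\zeta$.

By (H1) and (H2), all four hold strictly at time 0. We first derive some consequences for $t<T$.

*Degrees.* Conditions (E1) and (E2) give

$$\deg_t(u)=(1\pm2K^{-1/4})h_u(t)\quad(u\in Y_t),\qquad|Y_t|=(1\pm2K^{-1/4})p'(t). \tag{7}$$

*Spectrum.* The row sums of $P_t$ are $1\pm\zeta$, so its top eigenvalue is $1\pm\zeta$. By (E4), all other eigenvalues have modulus at most $(2\sqrt\zeta)^{1/(2\nu)}$. The row sums then force the top unit eigenvector to lie within $O(\zeta)$ of the constant one. Hence

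$$\|P_t-\Pi\|_b\le M^{-c}. \tag{8}$$

*Survival.* For disjoint sets with $|S_0|\le2$ and $|S|\le\sqrt K$, we claim that

$$\Pr\big(S_0\subset I(t),\,S\subset Y_t,\,T>t\big)\le(1+2K^{-1/4})^{|S_0|+|S|}\prod_{u\in S_0}p_u(t)\prod_{u\in S}a_u(t). \tag{9}$$

The event $S\subset Y_t$ ends at rate $\lambda_S=|\Gamma[S]\cap Y_t|/(1-t)$. So $\mathbf 1[S\subset Y_t]\exp\int_0^t\lambda_S$ is a martingale. By (E3) and Bonferroni's inequality,

$$\exp\int_0^t\lambda_S=e^{-O(|S|^2\ell^4/K)}\prod_{u\in S}\frac{e^{\varphi_u(t)}}{a_u(t)}.$$

With (E1), this proves (9) for $S_0=\emptyset$. In general, fix the selection times of the vertices of $S_0$. On each interval between these times, apply the same martingale to the vertices of $S_0\cup S$ still waiting. Integrating over the selection times gives (9).

*Lemma 3:* The probability that $T\le t_1$ is negligible.

*Proof:* Use a time grid of spacing $M^{-3}$. Between neighboring grid points, $h$ and each $a_w$ change by a factor $1+O(M^{-2})$. The counts $|\Gamma(u)\cap\Gamma(v)\cap Y_t|$ and $\operatorname{tr}B[Y_t]^{2\nu}$ decrease with $t$. For (E3) and (E4) it therefore suffices to exclude a violation with half the allowed margin at a grid time $t<T$.

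*Condition (E3).* Let $q=\lceil\ell^2\rceil$. By (H1) and (9), the expected number of ordered $q$-tuples of distinct vertices in $\Gamma(u)\cap\Gamma(v)\cap Y_t$, on the event $T>t$, is at most $(2\theta h)^q$. Since $\ell^3h/(2K)\ge2q$, this set reaches size $\ell^3h/(2K)$ with probability at most $(8\theta K/\ell^3)^q$. This is negligible.

*Condition (E4).* Let $q=\lceil1/\zeta\rceil$. The quantity $(\operatorname{tr}P_t^{2\nu})^q$ is a polynomial in the indicators of $Y_t$, with nonnegative coefficients and degree at most $\sqrt K$. By (9), its expectation on $T>t$ is at most its expectation for a set $\tilde Y$ sampled independently at rate $\min\{1,(1+\zeta)a(t)\}$.

Put $E=B-(D/M)J$. Estimate (2), with moment $\sqrt K$, gives $\|E[\tilde Y]\|_2\le\zeta h$ except with probability $e^{-\sqrt K}$. Chernoff's bound shows that all degrees in $\tilde Y$ are at most $(1+3\zeta)h$, except with smaller probability.

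On these events the top eigenvalue of $B[\tilde Y]/h$ is at most $1+3\zeta$, and the others have modulus at most $\zeta$. The trace of its $2\nu$th power is then at most $(1+3\zeta)^{2\nu}+M\zeta^{2\nu}\le1+C\zeta$. Otherwise the trace is at most $M^{2\nu+1}$, which contributes $o(1)$ to the $q$th moment. Markov's inequality bounds the probability of exceeding $1+\sqrt\zeta/2$ by $\exp(-c\zeta^{-1/2})$.

*Condition (E2).* Fix a grid time $t'$ and $U=\Gamma(v)$. Consider $\sum_{w\in U}a_w(t')Z_w(t)$ for $t\le t'$, stopped at $T$, at $t_1$, or when $v$ leaves $Y_t$. Each nonzero term is $O(h(t')/h(t))$.

By (E3), selecting a vertex other than $v$ causes a jump of size $O(\ell^3h(t')/K)$. By (7), the compensator of these jumps is $O(h(t')\int h)=O(\ell h(t'))$. Their compensated sum therefore has predictable quadratic variation $O(\ell^4h(t')^2/K)$. Freedman's inequality makes a deviation of $K^{-1/3}h(t')/4$ negligible.

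The remaining jump comes from selecting $v$ itself. While $v\in Y_t$ it contributes only its compensator, which is $O(h(t')/K)$.

When $U$ is the whole vertex set, the jumps have relative size $O(D/M)$ and the same argument applies. Rounding $t'$ up to the grid covers all $t'$.

*Condition (E1).* For $t<T$ and $v\in Y_t$, condition (E2) with $t'=t$ reads

$$\sum_{w\in\Gamma(v)\cap Y_t}e^{\varphi_w}=(1\pm K^{-1/3})h_v.$$

Expanding the exponential and using (E1) gives, entrywise,

$$d\varphi/ds=-P_t\varphi+O(K^{-1/3}).$$

By (8) and Lemma 2, $\|\varphi\|_\infty\le C\ell M^{1/b}K^{-1/3}\le K^{-0.3}$ up to time $T$. So (E1) cannot be the condition that fails. ■

Optional stopping for $Z_u$, which is at most $2M$ up to time $T$, now gives

$$\Pr(u\in Y_t,\ T>t)=(1\pm2K^{-1/4})a_u(t). \tag{10}$$

Selections occur at total rate $|Y_t|/(1-t)$. By (7) and Freedman's inequality, if $t\le t_1$ and $p(t)\ge K/2$, then except with negligible probability

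$$|I(t)|=(1\pm4K^{-1/4})p(t). \tag{11}$$

Taking $t=t_1$ and using (5) proves part (b).

### 4) The end of the process

Condition on a history with $T>t_1$. Put $Y=Y_{t_1}$ and $H=G[Y]$. The degrees of $H$ are $(1+o(1))K$, and the priorities in $Y$ are independent and uniform on $[t_1,1]$.

Let $\hat a_u(t)=a_u(t)/a_u(t_1)$. For the sets $U$ in (E2), conditions (E1) and (E2) give

$$\sum_{w\in U\cap Y}\hat a_w(t)=(1\pm2K^{-1/4})\sum_{w\in U}a_w(t),\qquad t_1\le t\le1. \tag{12}$$

The status of a vertex can be found by a recursive *query* [19], [20]. Read the priorities of its neighbors, and query those with smaller priority in increasing order. Answer "blocked" as soon as one of them answers "selected". If none does, answer "selected".

We compare this with the same procedure on the tree of non-backtracking walks in $H$ from the given vertex. In the tree, each node has its own independent priority, and a query reads only its children. Decreasing paths are almost surely finite, so the procedure terminates. The *image* of a node is the endpoint of its walk.

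**The tree recursion.** Let $F_{w|u}(t)$ be the probability that a node with image $w$, whose parent has image $u$, has priority at most $t$ and answers "selected". Let $F_u(t)$ be the corresponding probability for a root $u$. Independence of subtrees gives

$$g_u:=\prod_{w\in\Gamma(u)\cap Y}(1-F_{w|u}),\qquad F_u'=\frac{g_u}{1-t_1},\qquad F_{w|u}'=\frac{g_w}{(1-t_1)(1-F_{u|w})}.$$

Write $g_u=\hat a_ue^{-\chi_u}$, so $\chi(t_1)=0$. Suppose that $\|\chi\|_\infty\le K^{-1/5}$ and all $F_{w|u}\le1/2$ up to some time. Since $\hat a_u\le(1+o(1))t_1/t$, we then have $F_{w|u}=O(\ell/K)$. Using (12),

$$\chi_u'=-h_u+\big(1+O(\ell/K)\big)\sum_{w\in\Gamma(u)\cap Y}\hat a_we^{-\chi_w}=-\sum_{w\in\Gamma(u)\cap Y}\hat a_w\chi_w+O(hK^{-1/4}).$$

By (5), the matrix $(B_{uw}\hat a_w/h)_{u,w\in Y}$ differs from $P_{t_1}$ by $o(\zeta)$ in $b$-norm. So (8) and Lemma 2 give $\|\chi\|_\infty\le K^{-0.22}$. By continuity the supposition holds up to time 1. Therefore

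$$F_u(t)=(1\pm K^{-1/5})\,\frac{p_u(t)-p_u(t_1)}{a_u(t_1)},\qquad g_u(t)\le(1+o(1))\frac{t_1}t. \tag{13}$$

**Comparison with $H$.** For $S\subset Y$, query the roots of independent trees, one for each vertex of $S$. Let $\operatorname{coll}(S)$ be the probability that two nodes whose priorities are read have the same image. Until this happens, the tree queries can be coupled exactly with the queries in $H$. So the joint laws of the priorities and statuses of $S$ differ by at most $\operatorname{coll}(S)$ in total variation.

Define

$$\Omega(S_0,S)=\{S_0\subset I(t_1),\ S\subset Y,\ T>t_1\},\qquad W(S_0,S)=\prod_{u\in S_0}p_u(t_1)\prod_{u\in S}a_u(t_1).$$

*Lemma 4:* If $|S_0|\le2$ and $S$ is an independent set of size at most 4, disjoint from $S_0$, then

$$\mathbb E\big[\operatorname{coll}(S);\,\Omega(S_0,S)\big]\le\theta K^{11}W(S_0,S).$$

*Proof:* Suppose a collision occurs. Among the nodes read, take a minimal set that contains all roots, is closed under taking parents, and contains two nodes $z,z'$ with the same image. We may assume that $z'$ is a leaf and not a root.

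Deleting $z'$ leaves a forest embedded injectively in $H$. The parent $w$ of $z'$ is joined to $z$ by an additional edge of $H$. This is not a forest edge, because the walks do not backtrack and siblings have distinct images.

The node $w$ was queried. So was the parent of $z$, or $z$ itself if it is a root. The paths from the roots to these two queried nodes split into at most three descending chains: a common stem and two branches. Omit the first edge of each branch after a branching node, and let $j_0,j_1,j_2$ be the resulting chain lengths. The forest has $j\le j_0+j_1+j_2+3$ non-root nodes. There are $O(1)$ possible shapes for each triple of lengths.

Along a chain, priorities decrease. Moreover, a child with priority $t$ is queried only if no sibling of smaller priority answers "selected". By (13), this has probability at most $(1+o(1))t_1/t$. At distinct non-branching nodes these events depend on disjoint subtrees, and we ignore the events at the branching node. Integrating over the priorities, the probability that both paths are queried is at most

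$$\prod_{i=0}^2\frac{(2\ln K/K)^{j_i}}{j_i!}. \tag{14}$$

Now count embeddings in $G$, placing the roots first. Each other node has at most $1.1D$ choices given its parent. The additional edge does not join two roots, since $S$ is independent. Its later endpoint must therefore be a common neighbor of two distinct vertices already placed, which leaves at most $\theta D$ choices. There are thus at most $\theta(1.1D)^j$ embeddings.

If $j\le\sqrt K-4$, estimate (9) shows that the expected number lying in $H$, on $\Omega(S_0,S)$, is at most $C\theta(1.2K)^jW(S_0,S)$. Multiplying by (14) and summing over the lengths gives at most

$$C\theta K^3\exp(7.2\ln K)\,W(S_0,S).$$

For larger $j$, use the deterministic bound $(1.2K)^j$ on the number of embeddings in $H$. The factorials in (14) make the total contribution $M^{-\omega(1)}W(S_0,S)$. ■

### 5) Marginals and size

Let $p(t)\ge K/2$. We claim that

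$$\Pr(u\in I(t))=\big(1+O(K^{-1/5})\big)p_u(t),\qquad\Pr(u,v\in I(t))\le\big(1+O(K^{-1/5})\big)p_u(t)p_v(t). \tag{15}$$

For $t\le t_1$ this follows from (9), (10) and Lemma 3.

For $t>t_1$, we may assume that $u,v$ are nonadjacent. Split the vertices in question into the set $S_0$ selected by time $t_1$ and the set $S$ still in $Y$. Given $H$, all of $S$ is selected by time $t$ with probability $\prod_{w\in S}F_w(t)\pm\operatorname{coll}(S)$. Apply (9), (10), (13) and Lemma 4, and sum over the splits. The collision terms are within the claimed error because $a_w(t_1)\le Kp_w(t_1)$.

Next let $\mathcal E_t$ be the event that $\big||I(t)|-p(t)\big|>4K^{-1/5}p(t)$. We claim that, for every set $S'$ of at most two vertices,

$$\Pr(\mathcal E_t,\ S'\subset I)\le K^{-2}\prod_{w\in S'}p_w(t). \tag{16}$$

For $t\le t_1$ this follows from (11). For $t>t_1$, assume that $S'$ is independent and split it into $S_0$ and $S$ as above. Let $X=|I(t)|-|I(t_1)|$. By (12) and (13),

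$$\bar X:=\sum_{w\in Y}F_w(t)=(1\pm2K^{-1/5})\big(p(t)-p(t_1)\big).$$

Expand $(X-\bar X)^2$ as a sum over pairs $w,w'\in Y$. If $S\cup\{w,w'\}$ is an independent set of size $|S|+2$, the term has conditional expectation at most $2\operatorname{coll}(S\cup\{w,w'\})$. There are $O(K|Y|)$ other pairs, and $|Y|\sim KM/D$. Lemma 4 and (9) give

$$\mathbb E\big[(X-\bar X)^2;\,\Omega(S_0,S)\big]\le\theta K^{12}(KM/D)^2\,W(S_0,S).$$

Since $p(t)\ge M/D$, the event $|X-\bar X|>K^{-1/5}p(t)$ meets $\Omega(S_0,S)$ with probability at most $K^{-5}W(S_0,S)$. Combining this with (11), and summing over the splits, proves (16).

Taking $t=1$ and $S'=\emptyset$ in (16), and using (5), proves part (a).

For part (c), if $m>(1+K^{-1/6})p(1)$ then (16) gives $\Pr(|I|\ge m)\le\sigma$. Otherwise define $t,t^-,t^+$ by

$$p(t)=\min\{m,p(1)\},\qquad p(t^\pm)=\min\{(1\pm K^{-1/6})p(t),\,p(1)\}.$$

Outside $\mathcal E_{t^-}\cup\mathcal E_{t^+}$ we have $I(t^-)\subset I_m\subset I(t^+)$. By (5), $p_u(t^\pm)=(1+O(K^{-1/6}))p_u(t)$, and also $p(t)=(1+O(K^{-1/6}))m$. Thus (6), (15) and (16) give (3) and (4), with $\Lambda=\frac12\ln(1+Dt)$. ■

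## Appendix B
## Proof of Theorem 2

We apply Theorem 1 with

$$\beta=\gamma/2,\qquad\delta=\min\{\gamma/40,\varepsilon/4\},\qquad\kappa=\delta/32,\qquad b=100/\kappa.$$

Then $\sigma=M^{-4\kappa}$.

After $n$ completed columns, the mean row weight is $r_n=nd/M$, and the row graph has average degree $D_n=(d-1)r_n$. Row $u$ has weight $r_n(1+\xi_u(n))$ and degree $D_n(1+\xi_u(n))$. Put

$$n_0=\lfloor\sigma M^2/d^3\rfloor,\qquad n_1=\lfloor(1+\varepsilon)N^*(d)\rfloor.$$

For $n_0\le n\le n_1$ we have $r_n\ge M^\gamma$ and $M^\beta\le D_n\le3M\ell/d\le M^{1-\beta}$.

Call a state with $n<n_0$ *good* if every row weight is at most $2r_{n_0}$. Call a state with $n\ge n_0$ *good* if

$$\|\xi\|_b\le M^{-2\kappa},\qquad\|B/D_n-J/M\|_2\le M^{-\kappa},\qquad\max_{u\ne v}|\Gamma(u)\cap\Gamma(v)|\le M^{-\beta}D_n. \tag{17}$$

Call a state *exhausted* if the next column is completed with probability at most $\sigma$.

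Stop the analysis at the first state that is exhausted or not good, at the first incomplete column, or at $n_1$. All martingales below are stopped in this way. We show that reaching a state that is not good has negligible probability.

### 1) The next column

Let $C_j$ be the set $I_d$ generated for column $j$.

In a good state with $n<n_0$, at most $3\sigma M$ rows are excluded at any point of the next column. The column is therefore completed, and a given row becomes excluded during it with probability $O(\sigma)$. Hence (3) and (4) hold with $m=d$, without the terms involving $\xi$ and $e$, and with $O(\sigma)$ in place of $\sigma$. Freedman's inequality shows that these early states stay good.

In a good state with $n\ge n_0$ that is not exhausted, Theorem 1(c) applies. In both cases, conditionally on the past,

$$\Pr(u\in C_j)\le\frac{2d}M,\qquad\Pr(u,v\in C_j)\le(1+M^{-3\kappa/2})\frac{d^2}{M^2}. \tag{18}$$

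### 2) Row weights

Write $r_n\xi(n)=f(n)+\mu(n)$, where

$$\mu_u(n)=\sum_{j\le n}\big(\mathbf 1[u\in C_j]-\Pr(u\in C_j\mid\text{past})\big).$$

Except with negligible probability, $|\mu_u(n)|\le\ell\sqrt{r_n}\le M^{-\gamma/3}r_n$ for all $u$ and all $n\ge n_0$. Also $\|f(n_0)\|_\infty=O(\sigma r_{n_0})$. For $n\ge n_0$, formula (3) gives, entrywise,

$$f(n+1)=\Big(1-\frac\Lambda n\Big)f(n)+\frac dM\Big(-\frac{\Lambda\mu(n)}{r_n}+e\pm\sigma\Big).$$

Since $0\le\Lambda\le n$,

$$\|f(n+1)\|_b\le\|f(n)\|_b+\frac dM\Big(M^{-c-2\kappa}+M^{1/b}(\ell M^{-\gamma/3}+\sigma)\Big).$$

Summing shows that $\|\xi(n)\|_b=o(M^{-2\kappa})$. This is the first condition in (17).

### 3) Spectrum

Let $B_j$ be the adjacency matrix of the clique on $C_j$. Then $B=\sum_{j\le n}B_j$. Put $\bar B=\sum_{j\le n}\mathbb E[B_j\mid\text{past}]$.

We have $\|B_j\|_2\le d$. By (18), the row sums of $\sum_j\mathbb E[B_j^2\mid\text{past}]$ are at most $3dD_n$. The matrix and scalar Freedman inequalities show that, except with negligible probability,

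$$\|B-\bar B\|_2\le\ell\sqrt{dD_n},\qquad\Big|\deg(u)-\sum_v\bar B_{uv}\Big|\le\ell\sqrt{dD_n}\quad\text{for all }u.$$

Here $\sqrt{d/D_n}=O(M^{-\gamma/2})$.

By (18), the symmetric matrix $(1+M^{-3\kappa/2})(nd^2/M^2)J-\bar B$ has nonnegative entries. By the degree estimates, its row sums are $O(M^{-3\kappa/2}D_n)$, and so is its norm. Therefore $\|B/D_n-J/M\|_2=O(M^{-3\kappa/2})$. This is the second condition in (17).

### 4) Codegrees

Fix $u\ne v$. One column adds at most $d$ common neighbors of $u$ and $v$. If it contains only $u$, the new common neighbors are its vertices in $\Gamma(v)$, and symmetrically if it contains only $v$.

Up to column $n\ge n_0$, all earlier degrees are at most $2D_n$. By (18), the conditional expected increase per column is at most

$$8D_nd^2/M^2+2d^3/M^2.$$

The total compensator is $O(D_n^2/M)$. By Freedman's inequality, except with negligible probability the codegree is at most

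$$CD_n^2/M+d\ell^2\le M^{-\beta}D_n.$$

This is the third condition in (17). A union bound over all columns and pairs of rows completes the proof that the states stay good.

### 5) The two bounds

Put $L=\ln(M/d)\ge\ell/2$.

If $n_0\le n\le(1-\varepsilon)N^*(d)$, then $D_n\le(1-\varepsilon)ML/d$. The function $\ln(D/K)/D$ is decreasing in this range, so

$$\frac M{D_n}\ln\frac{D_n}K\ge\frac{1-2\delta}{1-\varepsilon}\,d\ge\frac{1-\varepsilon/2}{1-\varepsilon}\,d.$$

By Theorem 1(b), the next column is completed from any such good state except with negligible probability. In particular, these states are not exhausted. A union bound proves the lower bound on $N(M,d)$. The statement about row weights follows from (17).

At $n=n_1$ we have $D_n=(1+\varepsilon+o(1))ML/d$, and hence

$$\frac M{D_n}\ln D_n=\frac{1+o(1)}{1+\varepsilon}\,d.$$

By Theorem 1(a), every good state at $n_1$ is exhausted. Apart from a negligible event, completing more than $n_1$ columns therefore requires completing a column from the first exhausted state. This has probability at most $\sigma$, which proves the upper bound. ■
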